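# A Short Convergence Proof, with a Necessary Correction, for Noisy Equilibrium Seeking in Strongly Monotone Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Wang's algorithm (arXiv:2210.16395) for computing a generalized Nash equilibrium (GNE) from noisy messages in a strongly monotone, Lipschitz aggregative game with compact strategy sets and affine coupling constraints. Its convergence theorem cannot be proved as stated, because its stepsize conditions make the effective step summable and a two-player quadratic game is then a counterexample. We give one short proof of two corrected versions. The first keeps all the original hypotheses and deletes the algorithm's relaxation step. The second keeps the algorithm and corrects the stepsize conditions. The proof uses no operator splitting, fixed-point theory, or prior bound on the multipliers. We also recover the finite-horizon privacy estimate under uniform sensitivity bounds, and refute the infinite-horizon claim. Under the original adjacency relation, no scheme whose only randomness is independent Laplace noise on its messages has both a finite privacy budget and almost sure convergence on all such games.

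## I. Introduction

In an aggregative game played over a network, each player's cost depends on an average that the player cannot observe. Koshal, Nedić and Shanbhag [3] estimate this average by consensus tracking. Belgioioso, Nedić and Grammatico [2] handle shared constraints by also tracking the multipliers and the constraint violation. Their method takes a projected step of constant size and relaxes it by a diminishing factor $\gamma_k$.

Wang [1] adds persistent noise to the messages and damps it with a weakening factor $\chi_k$. The projected step in [1] also has a diminishing size $\alpha_k$. Theorem 3 of [1] asserts almost sure convergence to a GNE. Theorem 4 adds $\epsilon$-differential privacy (DP) over an infinite horizon. The convergence argument treats the algorithm as a perturbed Krasnosel'skiĭ–Mann iteration of time-varying, preconditioned forward–backward operators.

The step actually taken, however, is $\gamma_k\alpha_k$, and the hypotheses of [1] force $\sum_k\gamma_k\alpha_k<\infty$. **The theorem is false as stated, so we prove corrected versions of it.** We work under the assumptions of [1] on the game, network and noise, including its conventions $\chi_k\to0$ and $\gamma_k\le1$. The contributions are as follows.

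1. For every choice of stepsizes allowed in [1, Theorem 3], we give a game on which the conclusion fails.
2. We prove that conclusion for all these stepsizes once the relaxation step is deleted. The same proof covers the unchanged algorithm under corrected stepsize conditions. It consists of one scalar recursion, a linear splitting of the tracking error, and a Euclidean distance estimate.
3. We disprove the infinite-horizon privacy claim. We also show that other deterministic update rules with Laplace-perturbed messages cannot combine it with convergence on all admissible games.

We know of no other proof or correction of these theorems. The closest later analyses concern different algorithms. Zhao et al. [4] use a distance estimate for an unrelaxed primal–dual method with quantized messages and multipliers confined to bounded sets. Li et al. [5] study primal–dual GNE seeking with exact communication.

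Our tools are classical. The operator $G$ below comes from [2], and the distance estimate is the usual one for projected gradient methods, as in [3], [4]. The noise estimate is of Robbins–Siegmund type [6]. We square the consensus recursion as in [1, Theorem 1], and the last step of our convergence proof reproves a known fact about sequences [7]. Nozari et al. [8] ruled out DP for convergent message-perturbing algorithms with vanishing noise, using a limit event. We combine that idea with the cut-and-paste property of communication protocols [10], because adjacent games in [1] are meant to share their equilibrium.

Sec. II states the problem. Sec. III treats consensus tracking, and Sec. IV states the algorithm. Secs. V and VI analyze convergence and privacy. Sec. VII gives a numerical example, and Sec. VIII concludes.

**Notations:** Vectors are stacked over the $m$ players, and $m\times m$ matrices act on the player index. The averaging matrix is $A=\mathbf 1\mathbf 1^T/m$, so $(Ax)_i=\bar x$. We write $\|\cdot\|$ for the Euclidean norm, $\Pi_Z$ for projection onto $Z$, and $t_+=\max\{t,0\}$. The relation $a_k\lesssim b_k$ means that $a_k\le Bb_k$ for all large $k$. The constant $B$ may depend on the sample path but not on $k$.

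## II. Problem Formulation and Preliminaries

### A. On GNE Seeking

Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R^d$ to minimize $J_i(x_i,\bar x)$. The players share the constraint $Cx\le c$ in $\mathbb R^n$, where $C=[C_1,\dots,C_m]$ and $c=\sum_ic_i$. Put $\Omega=\prod_i\Omega_i$ and $K=\{x\in\Omega:Cx\le c\}$. A GNE is a point of $K$ at which no player gains by a feasible unilateral change. Define

$$F_i=\partial_1J_i+\tfrac1m\partial_2J_i,\qquad F(x,\sigma)=\mathrm{col}\big(F_i(x_i,\sigma_i)\big),\qquad F(x)=F(x,Ax).$$

The next two assumptions are Assumptions 1–4 of [1].

**Assumption 1.** Each $\Omega_i$ is nonempty, compact and convex, and $K$ satisfies Slater's condition. Each cost is differentiable and convex in the player's own decision when the other decisions are fixed. The map $F(\cdot,\cdot)$ is Lipschitz, and $F(\cdot)$ is $\mu$-strongly monotone.

**Assumption 2.** The weight matrix $L$ is symmetric, has nonnegative off-diagonal entries, and satisfies $L\mathbf 1=0$ and $\rho:=1-\|I+L-A\|>0$.

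Since $F$ is continuous and strongly monotone, exactly one $x^*\in K$ satisfies $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K$ [11, Theorem 2.3.3]. Varying one player's block at a time and using convexity shows that $x^*$ is a GNE. It minimizes the linear function $\langle F(x^*),\cdot\rangle$ over $K$, so Slater's condition provides a multiplier $\ell\in\mathbb R^n_+$ [12, Sec. 28] with

$$\langle F(x^*)+C^T\ell,\,x-x^*\rangle\ge0\quad(x\in\Omega),\qquad\langle\ell,\,c-Cx^*\rangle=0.\tag{1}$$

Let $C_d=\mathrm{diag}(C_i)$, $c_d=\mathrm{col}(c_i)$, $Z=\Omega\times\mathbb R_+^{mn}$ and $\omega^*=(x^*,\mathbf 1\otimes\ell)$. For $\omega=(x,\lambda)$, set

$$G(\omega)=\big(F(x)+C_d^TA\lambda,\;\;\lambda-A\lambda-A(C_dx-c_d)\big).$$

**Lemma 1.** Under Assumption 1, $\langle G(\omega),\omega-\omega^*\rangle\ge\mu\|x-x^*\|^2$ for all $\omega\in Z$.

*Proof.* In $\langle G(\omega)-G(\omega^*),\omega-\omega^*\rangle$, the two terms containing $C_d$ cancel. As $I-A$ is positive semidefinite, what remains is at least $\mu\|x-x^*\|^2$. By (1),

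$$\langle G(\omega^*),\omega-\omega^*\rangle=\langle F(x^*)+C^T\ell,x-x^*\rangle+\langle c-Cx^*,\bar\lambda\rangle\ge0.\qquad\blacksquare$$

**Lemma 2.** Let $a_k,\varepsilon_k,\tau_k,\gamma_k\ge0$. Suppose that $\tau_k$ is nonincreasing, $\sum\varepsilon_k<\infty$ and $\sum\gamma_k\tau_k<\infty$. If, for all large $k$,

$$a_{k+1}\le(1-h_k)a_k+h_k\tau_{k-1}+\varepsilon_k\quad\text{with}\quad\gamma_k\le h_k\le1,$$

then $\sum\gamma_k(a_k+a_{k+1})<\infty$.

*Proof.* Put $e_k=(a_k-\tau_{k-1})_+$ and $\varepsilon_k'=\varepsilon_k+\tau_{k-1}-\tau_k$. The sequence $\varepsilon_k'$ is summable, and $e_{k+1}\le(1-\gamma_k)e_k+\varepsilon_k'$ for large $k$. Telescoping gives $\sum\gamma_ke_k<\infty$. The claim follows because $a_k$ and $a_{k+1}$ are both at most $e_k+\tau_k+\varepsilon_k'$. ∎

### B. On Differential Privacy

In [1], two games are *adjacent* if they have the same $K$ and $L$, differ in only one player's cost, and that player's $F_i$ behaves in the same way near $x^*$. The printed form of the last condition asks that $\nabla F_i$ and $\nabla F_i'$ take one common value on a ball around $x^*$. Our adjacent pair has identical quadratic costs on such a ball. It therefore satisfies the printed condition, and also $F_i=F_i'$ there.

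An algorithm is *$\epsilon$-DP* if

$$\mathbb P(E)\le e^\epsilon\,\mathbb P'(E)\tag{2}$$

for all adjacent games, all common initial states, and all measurable sets $E$ of infinite message sequences. Here $\mathbb P$ and $\mathbb P'$ are the laws of the messages in the two games.

## III. Consensus Tracking under Noise

In the tracker of [1], agent $i$ holds a reference $r_i^k$ and a state $s_i^k$, and transmits $s_i^k+\zeta_i^k$. Let $L^0$ be the off-diagonal part of $L$, and let $\gamma_k,\chi_k>0$ be deterministic. With $W_k=(1-\gamma_k)I+\chi_kL$, the tracker is

$$s^{k+1}=W_ks^k+\chi_kL^0\zeta^k+r^{k+1}-(1-\gamma_k)r^k,\qquad s^0=r^0.\tag{3}$$

We need only the following part of [1, Assumption 7].

**Assumption 3.** The vectors $\zeta^0,\zeta^1,\dots$ are independent with mean zero, and $\sum\chi_k^2\,\mathbb E\|\zeta^k\|^2<\infty$.

Put $h_k=\gamma_k+\rho\chi_k$. The symmetric matrix $I+L$ is the identity on the range of $A$ and has norm $1-\rho$ on its kernel. In particular, $\|L\|\le2$. Since $W_k=(1-\gamma_k-\chi_k)I+\chi_k(I+L)$, whenever $\gamma_k+\chi_k\le1$ we have

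$$\|W_k\|\le1-\gamma_k,\qquad\|W_ku\|\le(1-h_k)\|u\|\quad\text{if }Au=0.\tag{4}$$

By linearity, $s^k=r^k+u^k+v^k$, where $u^0=v^0=0$ and

$$u^{k+1}=W_ku^k+\chi_kLr^k,\qquad v^{k+1}=W_kv^k+\chi_kL^0\zeta^k.\tag{5}$$

Because $AL=0$, we have $Au^k=0$ for all $k$. The sequence $v^k$ does not involve the reference.

**Lemma 3.** Let Assumptions 2 and 3 hold, and let $\gamma_k,\chi_k\to0$. Almost surely, for every reference sequence,

$$\sum_k\gamma_k\big(\|v^k\|^2+\|v^{k+1}\|^2\big)<\infty,\qquad\|s^k\|\lesssim1+\max_{j\le k}\|r^j\|.$$

*Proof.* Let $\varepsilon_k=\|L^0\|^2\chi_k^2\,\mathbb E\|\zeta^k\|^2$. By (4), for large $k$,

$$\mathbb E\big[\|v^{k+1}\|^2\mid\zeta^0,\dots,\zeta^{k-1}\big]\le(1-\gamma_k)\|v^k\|^2+\varepsilon_k.$$

Apply Lemma 2 to $a_k=\mathbb E\|v^k\|^2$, with $\tau_k=0$ and with $\gamma_k$ in the role of $h_k$. The series in the statement then has finite expectation, so it converges almost surely.

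The same inequality makes $\|v^k\|^2+\sum_{j\ge k}\varepsilon_j$ a nonnegative supermartingale for large $k$. Hence $v^k$ is almost surely bounded. Finally, for large $k$,

$$\|u^{k+1}\|\le(1-\rho\chi_k)\|u^k\|+2\chi_k\|r^k\|\le\max\{\|u^k\|,\,2\|r^k\|/\rho\}.$$

The bound on $s^k=r^k+u^k+v^k$ follows. ∎

The rest of the convergence proof is deterministic.

## IV. GNE Seeking with Noisy Messages

We give the relaxation parameter its own symbol $\theta_k$. **Algorithm 2 of [1] is the case $\theta_k=\gamma_k$.** The choice $\theta_k=1$ deletes the relaxation step.

---

**Algorithm 1: GNE seeking with relaxation parameter $\theta_k$**

Choose $\omega^0=(x^0,\lambda^0)\in Z$ and $x^{-1},\tilde x^{-1}\in\Omega$. The estimates $s^k=(\sigma^k,z^k,y^k)$ follow (3) with reference

$$r^k=(x^k,\lambda^k,d^{k-1}),\qquad d^k=C_d(2\tilde x^k-x^k)-c_d.$$

For $k=0,1,\dots$, set

$$\begin{aligned}
g^k&=\big(F(x^k,\sigma^k)+C_d^Tz^k,\;\;\lambda^k-z^k-y^{k+1}\big),\\
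\tilde\omega^k&=(\tilde x^k,\tilde\lambda^k)=\Pi_Z[\omega^k-\alpha_kg^k],\\
\omega^{k+1}&=(1-\theta_k)\omega^k+\theta_k\tilde\omega^k.
\end{aligned}\tag{6}$$

The order of evaluation is $\tilde x^k$, $d^k$, $y^{k+1}$, $\tilde\lambda^k$, $\omega^{k+1}$, $\sigma^{k+1}$, $z^{k+1}$.

---

All parameters are positive and deterministic. The conditions of [1] on them are

$$\begin{gathered}
\alpha_k\text{ nonincreasing},\qquad\sum\alpha_k=\infty,\qquad\sum\alpha_k^2<\infty,\qquad\sum\chi_k=\infty,\\
\sum\frac{\gamma_k^2}{\chi_k}<\infty,\qquad\sum\frac{\alpha_k^2}{\gamma_k}<\infty,\qquad\chi_k\to0,\qquad\gamma_k\le1.
\end{gathered}\tag{W}$$

The last two are not repeated in the statement of [1, Theorem 3]. The factor $\chi_k$ is taken to be diminishing in [1, Sec. IV], and $\gamma_k\le1$ is used in [1, Proposition 1].

We state our conditions in terms of the *effective step* $\eta_k=\theta_k\alpha_k$.

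**Assumption 4.** The sequence $\alpha_k$ is nonincreasing, $\chi_k\to0$, $\gamma_k\le\theta_k\le1$, and

$$\sum\frac{\gamma_k^2}{\chi_k}<\infty,\qquad\sum\frac{\eta_k^2}{\gamma_k}<\infty.$$

This assumption implies $\gamma_k\to0$, $\sum\eta_k^2<\infty$, and

$$\sum\gamma_k\alpha_k^2\le\sum\theta_k\alpha_k^2\le\sum\eta_k^2/\gamma_k<\infty.\tag{7}$$

## V. Convergence Analysis of Algorithm 1

Fix a sample path on which Lemma 3 holds for each of the three trackers. We measure errors relative to the running maximum

$$M_k=\max\{1,\|\omega^0-\omega^*\|,\dots,\|\omega^k-\omega^*\|\}.$$

This avoids having to bound the multipliers in advance.

### A. The computed direction is close to the exact one

**Lemma 4.** Under Assumptions 1–4, almost surely $\|g^k\|\lesssim M_k$, and the relative error $\delta_k=\|g^k-G(\omega^k)\|/M_k$ satisfies $\sum\gamma_k\delta_k^2<\infty$.

*Proof.* Since $\theta_k\le1$, the iterates stay in $Z$. Thus $x^k$ and $d^k$ are bounded, and $\|\lambda^k\|\lesssim M_k$. By Lemma 3, $\sigma^k$ and $y^k$ are bounded, and $\|z^k\|\lesssim M_k$. Hence $\|g^k\|\lesssim M_k$. As projections are nonexpansive,

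$$\|\tilde\omega^k-\omega^k\|\lesssim\alpha_kM_k,\qquad\|\omega^{k+1}-\omega^k\|\lesssim\eta_kM_k,\qquad M_{k+1}\lesssim M_k.\tag{8}$$

For $k\ge1$, split the reference as $r^k=q^k+p^k$, where

$$q^k=(x^k,\lambda^k,C_dx^k-c_d),\qquad p^k=\big(0,0,(2-\theta_{k-1})C_d(\tilde x^{k-1}-x^{k-1})\big).$$

By (8), the first part moves slowly and the second is small:

$$\|q^{k+1}-(1-\gamma_k)q^k\|\lesssim(\eta_k+\gamma_k)M_k,\qquad\|p^k\|\lesssim\alpha_{k-1}M_{k-1}.\tag{9}$$

Put $w^k=u^k+(I-A)q^k$. Then $Aw^k=0$, and the tracking error is

$$s^k-Aq^k=v^k+w^k+p^k.\tag{10}$$

From (5) and the identity $W_k(I-A)=(1-\gamma_k)(I-A)+\chi_kL$,

$$w^{k+1}=W_kw^k+\chi_kLp^k+(I-A)\big(q^{k+1}-(1-\gamma_k)q^k\big).$$

Let $b_k=\|w^k\|/M_k$. Since $M_k$ is nondecreasing, (4) and (9) give, for large $k$,

$$b_{k+1}\le(1-h_k)b_k+f_k,\qquad0\le f_k\lesssim\chi_k\alpha_{k-1}+\gamma_k+\eta_k.$$

By convexity of the square, $b_{k+1}^2\le(1-h_k)b_k^2+f_k^2/h_k$. Since $h_k\ge\rho\chi_k$ and $h_k\ge\gamma_k$, there is a constant $B$ such that

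$$b_{k+1}^2\le(1-h_k)b_k^2+h_kB\alpha_{k-1}^2+B\Big(\frac{\gamma_k^2}{\chi_k}+\frac{\eta_k^2}{\gamma_k}\Big).$$

By (7), Lemma 2 applies with $\tau_k=B\alpha_k^2$. It yields $\sum\gamma_k(b_k^2+b_{k+1}^2)<\infty$.

The Lipschitz property of $F$ gives

$$\begin{aligned}
\|g^k-G(\omega^k)\|\lesssim{}&\|\sigma^k-Ax^k\|+\|z^k-A\lambda^k\|\\
&+\|y^{k+1}-A(C_dx^{k+1}-c_d)\|+\|x^{k+1}-x^k\|.
\end{aligned}$$

The first two blocks of $p^k$ vanish, so (8)–(10) imply

$$\delta_k\lesssim\|v^k\|+\|v^{k+1}\|+b_k+b_{k+1}+\alpha_k.$$

Each term on the right is square summable with weights $\gamma_k$, by Lemma 3, the estimate for $b_k$, and (7). ∎

### B. The convergence theorem

**Theorem 1.** Let Assumptions 1–4 hold.

1. If $\sum\eta_k=\infty$, then almost surely $\lambda^k$ is bounded and $x^k\to x^*$.
2. If $\sum\eta_k<\infty$, there is a two-player game satisfying Assumption 1 whose only GNE is $0$ and on which $x^k$ has a nonzero limit for every $x^0\ne0$ and every noise realization.

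*Proof.* 1) Put $t_k=\|x^k-x^*\|$. By convexity, nonexpansiveness of $\Pi_Z$, and Lemma 1,

$$\begin{aligned}
\|\omega^{k+1}-\omega^*\|^2&\le(1-\theta_k)\|\omega^k-\omega^*\|^2+\theta_k\|\omega^k-\alpha_kg^k-\omega^*\|^2\\
&\le\|\omega^k-\omega^*\|^2-2\mu\eta_kt_k^2+\varepsilon_kM_k^2,
\end{aligned}\tag{11}$$

where $\varepsilon_k=2\eta_k\delta_k+\theta_k\alpha_k^2\|g^k\|^2/M_k^2$. Since $2\eta_k\delta_k\le\eta_k^2/\gamma_k+\gamma_k\delta_k^2$, Lemma 4 and (7) show that $\sum\varepsilon_k<\infty$.

By (11), $M_{k+1}^2\le(1+\varepsilon_k)M_k^2$. Hence $M_k$ and $\lambda^k$ are bounded. Summing (11) now gives $\sum\eta_kt_k^2<\infty$. By (8), $|t_{k+1}-t_k|\lesssim\eta_k$, and therefore

$$|t_{k+1}^3-t_k^3|\le3|t_{k+1}-t_k|\max\{t_k,t_{k+1}\}^2\lesssim\eta_kt_k^2+\eta_k^3.$$

The right side is summable, so $t_k$ converges. The limit is zero because $\sum\eta_kt_k^2<\infty$ and $\sum\eta_k=\infty$.

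2) Take $\Omega_i=[0,1]$, $C_i=0$, $c_i=1$ and $J_i=\kappa x_i^2/2$, where $\kappa=1/(2\alpha_0)$. Whatever the messages are, (6) gives $x^{k+1}=(1-\kappa\eta_k)x^k$. Since $\kappa\eta_k\le1/2$ and $\sum\eta_k<\infty$, the product $\prod_k(1-\kappa\eta_k)$ is positive. ∎

### C. Consequences for the original theorem

**Corollary 1.** Let Assumptions 1–3 hold.

1. *Original statement.* If $\theta_k=\gamma_k$, then for every choice of parameters satisfying (W) there is a game on which convergence to a GNE fails. Thus [1, Theorem 3] is false.
2. *Original hypotheses, no relaxation.* If (W) holds and $\theta_k=1$, then $x^k\to x^*$ almost surely.
3. *Original algorithm, corrected stepsizes.* Let $\theta_k=\gamma_k\le1$, let $\alpha_k$ be nonincreasing, and let $\chi_k\to0$. Then $x^k\to x^*$ almost surely provided that
$$\sum\gamma_k\alpha_k=\infty,\qquad\sum\gamma_k\alpha_k^2<\infty,\qquad\sum\gamma_k^2/\chi_k<\infty.$$

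*Proof.* Assumption 4 holds in all three cases. In the first, $2\eta_k\le\chi_k\alpha_k^2+\gamma_k^2/\chi_k$, so $\sum\eta_k<\infty$. In the other two, $\sum\eta_k=\infty$ by hypothesis. ∎

**Remark 1.** The conditions in part 3 hold for $\alpha_k=(k+1)^{-0.15}$, $\gamma_k=(k+1)^{-0.85}$ and $\chi_k=(k+1)^{-0.6}$. Assumption 3 then allows noise of constant variance.

**Remark 2.** The counterexample locates a failing step in [1]. Condition 4 of its Lemma 7, that cluster points are fixed points, is inferred there from $\sum\alpha_k=\infty$. This overlooks the factor $\gamma_k$. The failure also occurs with active coupling constraints, since the example can be appended to any other admissible game as a separate coordinate.

## VI. Privacy Analysis

Fix the initial state. In a *message-perturbation scheme*, player $i$ transmits $o_i^k=s_i^k+\zeta_i^k\in\mathbb R^D$ at time $k$. All noise coordinates are independent Laplace variables, with scale $\nu_k>0$ at time $k$. The vectors $s_i^k$ and $x_i^k$ are measurable functions of $o^0,\dots,o^{k-1}$. These functions may depend on $J_i$, but not on the other players' costs. Algorithm 1 with Laplace noise is such a scheme.

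By successive conditioning, as in [9], the messages up to time $N$ have density $\prod_i\varphi_i(o)$, where

$$\varphi_i(o)=\prod_{k=0}^N(2\nu_k)^{-D}\exp\big(-\|o_i^k-s_i^k(o)\|_1/\nu_k\big)>0.\tag{12}$$

Changing $J_i$ changes only the factor $\varphi_i$. This gives the finite-horizon estimate behind [1, Theorem 4, part 1].

**Proposition 1.** Run Algorithm 1 with Laplace noise and $\theta_k=\gamma_k\le1$ on two games that differ only in $J_i$. Suppose that $C_\sigma$, $C_z$ and $C_y$ bound the $\ell_1$ distances between the two versions of $\tilde x_i^k$, $\tilde\lambda_i^k$ and $d_i^k$, respectively, for all $k\le N$ and all message sequences. Then (2) holds for the messages up to time $N$ with $\epsilon=\sum_{k\le N}\Delta_k/\nu_k$, where $\Delta_0=0$ and

$$\Delta_{k+1}=|1-\gamma_k+\chi_kL_{ii}|\,\Delta_k+\gamma_k(C_\sigma+C_z)+(2-\gamma_k)C_y.$$

*Proof.* For fixed messages, (3) reads

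$$s_i^{k+1}=(1-\gamma_k+\chi_kL_{ii})s_i^k+\chi_k\sum_{j\ne i}L_{ij}o_j^k+\big(\gamma_k\tilde x_i^k,\ \gamma_k\tilde\lambda_i^k,\ d_i^k-(1-\gamma_k)d_i^{k-1}\big).$$

By induction, the two versions of $s_i^k$ are within $\ell_1$ distance $\Delta_k$. By (12), the ratio of the densities is at most $e^\epsilon$. ∎

The infinite-horizon claim fails.

**Theorem 2.** Consider two players with $\Omega_i=[0,1]$, $C_i=0$, $c_i=1$ and $L_{12}=1/2$.

1. No message-perturbation scheme is $\epsilon$-DP for a finite $\epsilon$ and also converges almost surely to the GNE for all costs satisfying Assumption 1.
2. Under (W) and Assumption 3, Algorithm 1 with Laplace noise and $\theta_k=\gamma_k$ is not $\epsilon$-DP for any finite $\epsilon$.

*Proof.* Consider the costs

$$\begin{aligned}
J_1&=\tfrac12(x_1-x_2)^2,&\qquad J_1'&=J_1+\tfrac12\big(\tfrac12-x_1\big)_+^2,\\
J_2&=\tfrac12(x_2-1)^2,&J_2'&=\tfrac12x_2^2+\tfrac12(x_1-x_2)^2.
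\end{aligned}$$

They are aggregative, since $\frac12(x_1-x_2)^2=2(x_i-\bar x)^2$. The games $(J_1,J_2)$ and $(J_1,J_2')$ have the strongly monotone pseudogradients $(x_1-x_2,\,x_2-1)$ and $(x_1-x_2,\,2x_2-x_1)$. Replacing $J_1$ by $J_1'$ adds the nondecreasing Lipschitz function $-(\frac12-x_1)_+$ to the first component. Thus all four games satisfy Assumption 1. The coupling constraint is vacuous, so each has exactly one GNE:

| | $J_2$ | $J_2'$ |
|---|---|---|
| $J_1$ | $(1,1)$ | $(0,0)$ |
| $J_1'$ | $(1,1)$ | $(1/3,\,1/6)$ |

The two games in the $J_2$ column are adjacent. Suppose that the scheme is $\epsilon$-DP. Cancelling the positive factor $\varphi_2$ gives, for every $N$,

$$\varphi_1\le e^\epsilon\varphi_1'\quad\text{almost everywhere}.\tag{13}$$

1) Multiply (13) by $\varphi_2'$. This proves (2) for the two games in the $J_2'$ column and all events determined by finitely many messages. The monotone class theorem extends it to all events.

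In these two games, $x_2^k$ is the same function of the messages. If the scheme converges on both, the event $\{x_2^k\to0\}$ has probability one in the first and zero in the second. This contradicts (2).

2) Start from $x_1^0=0$. For Algorithm 1 the factors (12) are continuous, so (13) holds at the all-zero message sequence. Along this sequence, the cost $J_1$ gives $x_1^k=\sigma_1^k=0$. Let $X_k$ and $S_k$ be the corresponding values under $J_1'$. Since $C_1=0$, the estimates $z_1^k$ and $y_1^k$ do not depend on the cost.

Thus (12) and (13) give $\sum|S_k|/\nu_k\le\epsilon$. The sequence $\chi_k\nu_k$ is bounded by Assumption 3, so

$$\sum\chi_k|S_k|<\infty.\tag{14}$$

By (3),

$$S_{k+1}-X_{k+1}=(1-\gamma_k)(S_k-X_k)-\tfrac12\chi_kS_k.$$

We have $\sum\gamma_k=\infty$, because $2\alpha_k\le\gamma_k+\alpha_k^2/\gamma_k$. Hence $\limsup_k|S_k-X_k|$ is at most every tail of the series (14), and $S_k-X_k\to0$. For large $k$ we therefore have $\alpha_k\le1$ and

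$$-F_1'(X_k,S_k)=2(S_k-X_k)+\big(\tfrac12-X_k\big)_+\ge\tfrac14-X_k.$$

Projection onto $[0,1]$ preserves order, so $X_{k+1}\ge(1-\eta_k)X_k+\eta_k/4$. This lower bound is positive and at least $\min\{X_k,1/4\}$. It follows that $\liminf S_k=\liminf X_k>0$. Since $\sum\chi_k=\infty$, this contradicts (14). ∎

## VII. Numerical Example

The simulations in [1] use

$$\alpha_k=\frac{0.1}{1+0.1k},\quad\gamma_k=\frac{0.01}{1+0.1k^{0.98}},\quad\chi_k=\frac1{1+0.1k^{0.9}},\quad\nu_k=1+0.1k^{0.2}.$$

These satisfy (W) and Assumption 3. They also satisfy $\sum\gamma_k/\nu_k<\infty$, the extra hypothesis of [1, Theorem 4, part 2]. Theorem 2 therefore contradicts that statement.

Take the game from Theorem 1, part 2, now with $\kappa=1$. Splitting the sum at $k=10$ gives

$$\sum_k\gamma_k\alpha_k\le0.011+0.1\int_{10}^\infty t^{-1.98}\,dt<0.022.$$

The original algorithm thus has $x_i^k\ge0.978\,x_i^0$ for all $k$, although the GNE is $0$. With the same parameters and $\theta_k=1$, the iterates are exactly $x^k=9x^0/(k+9)$, which tends to the GNE.

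## VIII. Conclusions

Under Assumptions 2–4, the algorithm converges on all games satisfying Assumption 1 when its effective steps have infinite sum, and it fails on a quadratic game when they do not. The hypotheses of [1] fall in the second case. Deleting the relaxation step or correcting the stepsizes restores convergence, and one elementary proof covers both repairs. The finite-horizon privacy estimate holds under uniform sensitivity bounds. A finite infinite-horizon budget, in the sense of [1], cannot be combined with convergence on all admissible games by any message-perturbation scheme.
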